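\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\UT}{U_{\mathcal{T}}}
\newcommand{\risk}[2]{\mathscr{R}_{#1}(#2)}
\newcommand{\xrisk}[2]{\mathscr{X}_{#1}(#2)}
\newcommand{\cls}[3]{\mathcal{#1}^{#2,L}_{R}(\real^{#3})}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{On the oracle complexity of minimizing squared norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth strongly convex functions with a small inverse condition number $q$, the best linear rate of a deterministic first-order method is about $1-2\sqrt q$ on quadratics and, as shown by Drori and Taylor, exactly $1-\sqrt q$ in general. A strongly convex quadratic is a shifted square of an ellipsoidal norm, and we ask what happens when the norm is arbitrary. We prove that the optimal rate becomes $1-\sqrt{2q}+O(q^{5/6})$. The same rate is optimal for positively homogeneous objectives of degree two and for squares of convex functions that vanish at their minimum. The lower bound comes from a resisting oracle that builds the norm while answering the queries. Without strong convexity, we find the \emph{exact} minimax risk of these classes for every number $N$ of oracle calls. It is asymptotic to $LR^2/(4N^2)$, a quarter of its value for general smooth convex functions.

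\textbf{Keywords:} Oracle complexity, homogeneous functions, strongly convex functions, resisting oracle, optimal methods.
\end{abstract}

\section{Introduction}

This paper concerns the number of function and gradient evaluations that a deterministic method needs in order to solve
\[
    \min_{x\in\real^d} f(x),
\]
where $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $0\le\mu<L$. We write $q:=\mu/L$, denote the optimal value by $f^*$, and reserve $\|\cdot\|$ for the Euclidean norm.

Two versions of this problem are completely understood in high dimension. When $f$ is quadratic and $\mu>0$, the Chebyshev method contracts the distance to the minimizer at the rate $(1-\sqrt q)/(1+\sqrt q)$ per evaluation, and Nemirovsky~\cite{nem92} showed that this cannot be improved. For general $f$, the Triple Momentum Method~\cite{tmm} and the Information-Theoretic Exact Method~\cite{item} attain the rate $1-\sqrt q$, and Drori and Taylor~\cite{dt} proved a matching lower bound. The exact complexity in terms of function values was found by Drori, in~\cite{drori17} for $\mu=0$ and recently in~\cite{drori26} for $\mu>0$. For small $q$, the general problem thus costs twice as many evaluations as the quadratic one.

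A strongly convex quadratic is special in two ways: its sublevel sets are dilates of a single convex body, and this body is an ellipsoid. The hard functions of~\cite{dt} give up both properties. Which of them is responsible for the factor of two? We show that each accounts for a factor of $\sqrt2$.

We work in the black-box model of Nemirovsky and Yudin~\cite{ny}, with the terminology of~\cite{dt}. A \emph{problem instance} is a pair $(f,x_0)$. A method is given $x_0$ and may call an oracle that returns $f(x)$ and $\nabla f(x)$ at any point $x$. Let $\mathcal A_N$ be the set of deterministic methods that make at most $N$ calls, and let $A(f,x_0)$ be the output of $A$. The \emph{minimax risk} of a set of instances $\mathcal I$ and, when the minimizer $x_*$ is unique, its \emph{minimax error} are
\[
    \risk{\mathcal I}{N}:=\inf_{A\in\mathcal A_N}\sup_{(f,x_0)\in\mathcal I} f(A(f,x_0))-f^*,
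    \qquad
    \xrisk{\mathcal I}{N}:=\inf_{A\in\mathcal A_N}\sup_{(f,x_0)\in\mathcal I}\|A(f,x_0)-x_*\|.
\]

We consider two sets of instances. In both, $f:\real^d\to\real$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. The set $\cls{N}{\mu}{d}$ consists of the \emph{squared norms},
\[
    f(x)=f^*+\tfrac12\, n(x-x_*)^2,
\]
where $n$ is a norm unknown to the method (a seminorm when $\mu=0$). The larger set $\cls{H}{\mu}{d}$ consists of the functions that are \emph{subhomogeneous} at $x_*$, meaning that
\begin{equation}\label{E:subhom}
    f(x_*+tv)-f^*\le t^2\big(f(x_*+v)-f^*\big),\qquad v\in\real^d,\ 0\le t\le1.
\end{equation}
Equality in~\eqref{E:subhom} describes the positively homogeneous functions of degree two. The inequality holds whenever $\sqrt{f-f^*}$ is convex, as it is for a sum of squared distances to closed convex sets with a common point. Our upper bounds are proved for $\mathcal H$ and our lower bounds for $\mathcal N$, so they apply to every class in between.

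Condition~\eqref{E:subhom} is equivalent to $f(x)-f^*\le\frac12\ip{\nabla f(x)}{x-x_*}$. Flatness conditions of this kind were used by Su, Boyd and Cand\`es~\cite{sbc} and by Aujol, Dossal and Rondepierre~\cite{adr} to refine the analysis of Nesterov's dynamics. Much earlier, Jacobson and Oksman~\cite{jo} used Euler's identity to minimize homogeneous functions with about $d$ evaluations. To our knowledge, the dimension-free complexity of these classes has not been determined, and the best available lower bounds are those inherited from quadratics.

The rate that will appear below is
\begin{equation}\label{D:rho}
    \rho:=\frac{2+q-\sqrt{q^2+8q}}{2}=1-\sqrt{2q}+O(q),
\end{equation}
the smaller root of $(1-\rho)^2=q(1+\rho)$. This number is known from the analysis of particular methods. Kim and Fessler~\cite{kf18} obtained it as the rate of a tuned Optimized Gradient Method on quadratics, where it is suboptimal. Park, Park and Ryu~\cite{ppr} proved for a closely related method that $f(x_N)-f^*=O(\rho^N)$ on general functions, which corresponds to the rate $\sqrt\rho$ for distances. Van Scoy and Lessard~\cite{c2m} designed a globally convergent method whose asymptotic rate on twice continuously differentiable functions is about $1-\sqrt{2q}$.

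\subsection{Contribution}

Our results fill the middle row of the following table, in which the rates are given to first order in $\sqrt q$ and the risks to leading order in $N$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Optimal rate, $\mu>0$ & Minimax risk, $\mu=0$\\
\hline
Quadratics \cite{nem92} & $1-2\sqrt q$ & $LR^2/(8N^2)$\\
Squared norms, subhomogeneous functions & $1-\sqrt{2q}$ & $LR^2/(4N^2)$\\
General functions \cite{drori17,dt,kf16,item} & $1-\sqrt q$ & $LR^2/N^2$\\
\hline
\end{tabular}
\end{center}

\begin{enumerate}
    \item We give a fixed-step method whose error on subhomogeneous functions is at most $2\rho^NR$. It converges on all smooth strongly convex functions, and it keeps the asymptotic rate $\rho$ on every one that is piecewise quadratic or semialgebraic.
    \item We prove that, on squared norms, no deterministic method has a rate better than $1-\sqrt{2q}-O(q^{5/6})$. This is the main result. Its proof replaces the fixed zero-chain function of~\cite{dt} by an invariant on the oracle's answers, which can be restored after an arbitrary query.
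    \item For $\mu=0$, we determine the minimax risk of both classes exactly, for every $N$.
\end{enumerate}

\section{Preliminaries}

Dividing $f$ by $L$ preserves both classes. In all definitions and proofs below we therefore take $L=1$ and $\mu=q\in[0,1)$.

\subsection{An inequality for subhomogeneous functions}

Fix a point $x_*$. To a point $x_i$ with gradient $g_i$ we associate
\begin{equation}\label{D:ps}
    p_i:=x_i-g_i-x_*,\qquad s_i:=g_i-q(x_i-x_*),\qquad c_i:=\ip{p_i}{s_i},
\end{equation}
so that $p_i+s_i=(1-q)(x_i-x_*)$. When $x_*$ minimizes $f$ and $g_i=\nabla f(x_i)$, we also define a function $F$ and numbers $\psi_i$ by
\[
    F\big((1-q)v\big):=(1-q)\Big(f(x_*+v)-f^*-\frac q2\|v\|^2\Big),
    \qquad
    \psi_i:=F(p_i+s_i)-\frac12\|s_i\|^2.
\]
The function $F$ is convex and nonnegative, its gradient is $1$-Lipschitz, and $\nabla F(p_i+s_i)=s_i$.

For $t=1$, the next lemma is the interpolation inequality of~\cite{thg} in the variables~\eqref{D:ps}. Subhomogeneity makes it available for $t<1$ as well.

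\begin{lemma}\label{L:ineq}
Let $f$ be $q$-strongly convex with a $1$-Lipschitz gradient and a minimizer $x_*$. For any two points $x_i,x_j$ and any $0<t\le1$, we have $0\le\psi_j\le c_j$ and
\begin{equation}\label{E:key}
    t\ip{p_i}{s_j}\le t^2\psi_i+c_j-\psi_j+\big[F(w)-t^2F(w/t)\big],\qquad w:=tp_i+s_j.
\end{equation}
If $f$ is subhomogeneous at $x_*$, then the bracket is nonpositive and $2\psi_j\le c_j$.
\end{lemma}

\begin{proof}
The convexity inequality for $F$ at $p_j+s_j$ and its quadratic upper bound at $p_i+s_i$ can be written as
\[
    \psi_j-c_j+\ip{s_j}{u}-\tfrac12\|s_j\|^2\le F(u)\le\psi_i+\tfrac12\|u-p_i\|^2,\qquad u\in\real^d.
\]
Using the left inequality at $u=w$ and the right one at $u=w/t$ gives
\[
    F(w)\ge\psi_j-c_j+t\ip{p_i}{s_j}+\tfrac12\|s_j\|^2,
    \qquad
    t^2F(w/t)\le t^2\psi_i+\tfrac12\|s_j\|^2,
\]
and~\eqref{E:key} follows by subtraction. The choice $u=p_i$ shows that $\psi_i\ge F(p_i)\ge0$. Taking $x_i=x_*$ and $t=1$ in~\eqref{E:key} gives $\psi_j\le c_j$.

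Under~\eqref{E:subhom} we have $F(tu)\le t^2F(u)$, so the bracket is nonpositive. Then~\eqref{E:key} with $i=j$ reads $(1-t^2)\psi_j\le(1-t)c_j$. Dividing by $1-t$ and letting $t\to1$ proves the last claim.
\end{proof}

\subsection{Extensions by squared norms}

For the lower bounds we need a homogeneous substitute for the extension $V_{\mathcal T}$ of~\cite{dt}. Function values are absent from the data, since Euler's identity determines them.

\begin{oframed}\vspace{-10pt}
\paragraph{A squared-norm extension}
Let $x_*\in\real^d$, and let $\mathcal T=\{(x_i,g_i)\}_{i\in I}$ be a nonempty finite set for which all the numbers $c_i$ in~\eqref{D:ps} are positive. Define the seminorm $\Gamma(p):=\max_{j\in I}|\ip{p}{s_j}|/\sqrt{c_j}$ and the function
\begin{equation}\label{D:UT}
    \UT(x):=\frac q2\|x-x_*\|^2+\frac1{2(1-q)}\min_{p\in\real^d}\Big\{\Gamma(p)^2+\|(1-q)(x-x_*)-p\|^2\Big\}.
\end{equation}
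\end{oframed}

\begin{theorem}\label{T:ext}
The function $\UT$ is $q$-strongly convex, has a $1$-Lipschitz gradient, and equals $\frac12n(x-x_*)^2$ for a seminorm $n$, which is a norm when $q>0$. If
\begin{equation}\label{E:interp}
    |\ip{p_i}{s_j}|\le\sqrt{c_ic_j},\qquad i,j\in I,
\end{equation}
then $\nabla\UT(x_i)=g_i$ and $\UT(x_i)=\frac12\ip{g_i}{x_i-x_*}$ for all $i\in I$.
\end{theorem}

\begin{proof}
The Moreau envelope of the convex function $\frac12\Gamma^2$ is convex with a $1$-Lipschitz gradient (see, e.g.,~\cite{rw}). The second term of~\eqref{D:UT} is thus convex with a $(1-q)$-Lipschitz gradient, and
\begin{equation}\label{E:gradU}
    \nabla\UT(x)=q(x-x_*)+s,
\end{equation}
where $(p,s)$ is the unique pair with $p+s=(1-q)(x-x_*)$ and $s\in\partial(\frac12\Gamma^2)(p)=\Gamma(p)\,\partial\Gamma(p)$. As a function of $x-x_*$, $\UT$ is convex, nonnegative, even and homogeneous of degree two, so its square root is a seminorm.

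Under~\eqref{E:interp} we have $\Gamma(p_i)=\sqrt{c_i}$. For every $p$,
\[
    \tfrac12\Gamma(p)^2\ge\sqrt{c_i}\,\Gamma(p)-\tfrac12c_i\ge\ip{p}{s_i}-\tfrac12c_i,
\]
with equality at $p=p_i$. Hence $s_i\in\partial(\frac12\Gamma^2)(p_i)$, and~\eqref{E:gradU} gives $\nabla\UT(x_i)=g_i$. The value of $\UT(x_i)$ follows from Euler's identity.
\end{proof}

\section{A family of fixed-step methods}

Our methods have the same three-sequence form as those of~\cite{item,tmm}. Choose nonnegative parameters $\beta_k$ with $\beta_0=0$, and set
\[
    a_0:=1,\qquad \ell_k:=\frac{2a_k+\beta_k}{1-q},\qquad a_{k+1}:=a_k+q\ell_k.
\]
Starting from $z_0=y_{-1}=x_0$, iterate for $k=0,1,\dots$
\begin{equation}\label{E:method}
    x_k=\frac{2a_kz_k+\beta_ky_{k-1}}{2a_k+\beta_k},\qquad
    y_k=x_k-\nabla f(x_k),\qquad
    z_{k+1}=\frac{a_kz_k+\ell_k(qx_k-\nabla f(x_k))}{a_{k+1}}.
\end{equation}
Computing $z_N$ takes $N$ oracle calls. Put $Z_k:=a_k(z_k-x_*)$, and interpret $p_{-1}$ and $\psi_{-1}$ as zero. In the variables~\eqref{D:ps}, the iteration reads
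\begin{equation}\label{E:linear}
    \ell_k(p_k+s_k)=2Z_k+\beta_kp_{k-1},\qquad Z_{k+1}=Z_k-\ell_ks_k.
\end{equation}
Consequently,
\begin{equation}\label{E:energy}
    \|Z_{k+1}\|^2-\|Z_k\|^2=-\ell_k\ip{2Z_k-\ell_ks_k}{s_k}=\ell_k\beta_k\ip{p_{k-1}}{s_k}-\ell_k^2c_k.
\end{equation}

\begin{theorem}\label{T:upper}
Let $0<\mu<L$, and take $\beta_k=\ell_{k-1}$ for $k\ge1$. On every instance in $\cls{H}{\mu}{d}$, method~\eqref{E:method} satisfies
\[
    \|z_N-x_*\|\le\frac{R}{a_N}\le2\rho^NR,\qquad N\ge0,
\]
where $\rho$ is given by~\eqref{D:rho}.
\end{theorem}

\begin{proof}
Let $V_k:=\|Z_k\|^2+\beta_k^2\psi_{k-1}$. By~\eqref{E:energy} and $\psi_0\le c_0$, we have $V_1\le V_0\le R^2$. For $k\ge1$, the ratio $t_k:=\ell_{k-1}/\ell_k$ lies in $(0,1]$, and
\begin{equation}\label{E:potential}
    V_{k+1}-V_k=\ell_k^2\big(t_k\ip{p_{k-1}}{s_k}-t_k^2\psi_{k-1}-c_k+\psi_k\big).
\end{equation}
This is nonpositive by Lemma~\ref{L:ineq}. Hence $\|Z_N\|^2\le V_N\le R^2$, which is the first inequality.

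Eliminating $\ell_k$ gives $(1-q)a_{k+1}=(2+q)a_k-a_{k-1}$, with $a_{-1}:=1$. Therefore
\[
    a_k=\omega\rho^{-k}+(1-\omega)\bar\rho^{\,-k},
\]
where $\rho<1<\bar\rho$ are the roots of $t^2-(2+q)t+1-q$ and $\omega\rho+(1-\omega)\bar\rho=1$. The midpoint of the two roots is $1+q/2>1$, so $\frac12<\omega<1$ and $a_N\ge\frac12\rho^{-N}$.
\end{proof}

Since $1-\rho=\sqrt{q(1+\rho)}$, the rate $\rho$ is strictly smaller than $1-\sqrt q$ for every $q\in(0,1)$. The method can also be run when~\eqref{E:subhom} fails, and homogeneity in the limit of small scales is enough for its asymptotic rate.

\begin{proposition}\label{P:local}
Let $0<\mu<L$, and let $f$ be any $\mu$-strongly convex function on $\real^d$ with an $L$-Lipschitz gradient. The method of Theorem~\ref{T:upper} satisfies $\|z_N-x_*\|^2\le q^{-1}\rho^N\|x_0-x_*\|^2$. If, moreover, the limit
\begin{equation}\label{E:semi}
    \lim_{t\downarrow0}\,t^{-2}\big(f(x_*+tv)-f^*\big)
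\end{equation}
exists for every $v\in\real^d$, then $\limsup_{N\to\infty}\|z_N-x_*\|^{1/N}\le\rho$.
\end{proposition}

The proof is in Appendix~\ref{A:local}. A bounded semialgebraic function of one variable has one-sided limits, so~\eqref{E:semi} exists for every semialgebraic $f$. This covers piecewise quadratic objectives, such as regularized Huber and squared hinge losses, even when the minimizer lies on a boundary between pieces and the $C^2$ analysis of~\cite{c2m} does not apply.

\section{Lower complexity bounds on the minimization of squared norms}

The lower bounds of~\cite{dt} come from a \emph{zero-chain}: a fixed function for which each query in the explored subspace uncovers at most one new basis vector. There is an obstacle to using $\UT$ in this way. Its gradient has the form $q(x-x_*)+\sum_j\alpha_js_j$, in which $x_*$ appears with the coefficient $q(\sum_j\alpha_j-1)$. For the extension of~\cite{dt}, the weights lie in the unit simplex and this coefficient vanishes. For $\UT$, the weights scale with $x-x_*$, so when $q>0$ an answer can expose the unexplored part of $x_*$.

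We therefore choose the gradients one at a time, and apply Theorem~\ref{T:ext} only after the method has stopped. The oracle keeps a point $z$, the part of $x_*$ to which it has committed, and a number $r$, the length of the remaining part. It maintains a strengthened form of~\eqref{E:interp}, with a reserve proportional to $r^2$. At each query $r$ decreases, and the reserve that this releases pays for the answer.

Fix $q>0$ and a parameter $0<\eta\le1$, and set
\begin{equation}\label{D:params}
    \sigma:=\frac{q}{1+\eta},\qquad \nu:=q+\sigma=(2+\eta)\sigma,\qquad m:=\eta\nu.
\end{equation}

\begin{definition}\label{D:adm}
A pair $(z,r)\in\real^d\times(0,\infty)$ is \emph{admissible} for a finite set $\{(x_i,g_i)\}_{i\in I}$ if the numbers
\[
    M_{ij}:=\ip{x_i-g_i-z}{g_j-q(x_j-z)}-\nu r^2
\]
satisfy $M_{ii}\ge mr^2$ and $|M_{ij}|\le\sqrt{M_{ii}M_{jj}}$ for all $i,j\in I$.
\end{definition}

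The next lemma shows that a fixed fraction $h$ of $r^2$ pays for any query, after any history.

\begin{lemma}\label{L:step}
Suppose that
\begin{equation}\label{E:criterion}
    0<4h\le\eta\le1,\qquad h^2\ge8q\Big(1+\frac{\eta^2}4\Big)\Big(1+\frac{2h}\eta\Big).
\end{equation}
Let $(z,r)$ be admissible for $\mathcal T=\{(x_i,g_i)\}_{i\in I}$, and let $x\in\real^d$. Let $E$ be a subspace containing $z$, $x$ and all $x_i,g_i$, and let $e$ be a unit vector orthogonal to $E$. Then there is $g\in E+\real e$ such that
\[
    \big(z-\sqrt h\,re,\ \sqrt{1-h}\,r\big)
\]
is admissible for $\mathcal T\cup\{(x,g)\}$.
\end{lemma}

The vector $g$ is obtained from a proximal problem for a seminorm in one more dimension; the details are in Appendix~\ref{A:step}. The lemma turns~\eqref{E:criterion} into a scalar criterion for lower bounds.

\begin{theorem}\label{T:lower}
Let $0<\mu<L$, $R>0$ and $d\ge2N+1$, where $N\ge1$. If $h$ and $\eta$ satisfy~\eqref{E:criterion}, then
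\[
    \xrisk{\cls{N}{\mu}{d}}{N}\ge(1-h)^{N/2}R,
    \qquad
    \risk{\cls{N}{\mu}{d}}{N}\ge\frac\mu2(1-h)^NR^2.
\]
\end{theorem}

\begin{proof}
Take $x_0=0$ and a method in $\mathcal A_N$, which we may assume makes exactly $N$ queries $x_1,\dots,x_N$. The pair $(z_0,r_0):=(0,R)$ is admissible for the empty set. On receiving $x_k$, choose a unit vector $e_k$ orthogonal to
\[
    E_k:=\mathrm{span}\{x_1,\dots,x_k,e_1,\dots,e_{k-1}\},
\]
and put $z_k:=z_{k-1}-\sqrt h\,r_{k-1}e_k$ and $r_k:=\sqrt{1-h}\,r_{k-1}$. By induction, $E_k$ contains $z_{k-1}$ and all earlier gradients. Lemma~\ref{L:step} thus provides $g_k\in E_k+\real e_k$ for which $(z_k,r_k)$ is admissible for $\{(x_i,g_i)\}_{i\le k}$. The oracle returns the gradient $g_k$ and the value $\frac12\ip{g_k}{x_k-z_k}$.

Let $\hat x$ be the output of the method. Since $d\ge2N+1$, there is a unit vector $e$ orthogonal to $E_N+\real e_N$, and we choose its sign so that $\ip{e}{\hat x}\ge0$. Set $x_*:=z_N-r_Ne$. Then
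\[
    \|x_*\|^2=\sum_{k=1}^Nhr_{k-1}^2+r_N^2=R^2,
    \qquad
    \|\hat x-x_*\|\ge\ip{e}{\hat x-x_*}\ge r_N=(1-h)^{N/2}R.
\]

It remains to find a squared norm that is consistent with the answers. Let $M_{ij}$ be the numbers of Definition~\ref{D:adm} for $(z_N,r_N)$. With our choice of $x_*$, the vectors~\eqref{D:ps} satisfy
\[
    \ip{p_i}{s_j}=M_{ij}+\nu r_N^2-qr_N^2=M_{ij}+\sigma r_N^2.
\]
Hence $c_i>0$ and, by admissibility and the Cauchy--Schwarz inequality,
\[
    |\ip{p_i}{s_j}|\le\sqrt{M_{ii}M_{jj}}+\sigma r_N^2\le\sqrt{c_ic_j}.
\]
By Theorem~\ref{T:ext}, the function $\UT$ built from these data is a squared norm with minimizer $x_*$ and $\nabla\UT(x_k)=g_k$. Since $g_k$ is orthogonal to $z_k-x_*$, we also have $\UT(x_k)=\frac12\ip{g_k}{x_k-z_k}$. The method therefore returns $\hat x$ on the instance $(\UT,0)$, which proves the first bound. The second follows by strong convexity.
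\end{proof}

All the functions in this proof have $f^*=0$, so the bound holds even for methods that are told the optimal value. Balancing the two correction factors in~\eqref{E:criterion} gives the main result.

\begin{corollary}\label{C:main}
Let $0<q\le10^{-3}$, $R>0$, $N\ge1$ and $d\ge2N+1$. Then
\[
    \Big(1-\sqrt{8q}\,\big(1+3q^{1/3}\big)\Big)^{N/2}R
    \le\xrisk{\cls{N}{\mu}{d}}{N}
    \le\xrisk{\cls{H}{\mu}{d}}{N}
    \le2\rho^NR.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{T:upper}. For the lower bound, let $u:=q^{1/3}\le1/10$, and choose $\eta:=2\sqrt u\le1$ and $h:=\sqrt{8q}\,(1+3u)$. Then $2h/\eta=\sqrt8\,u(1+3u)\le4u\le1/2$, and
\[
    8q\Big(1+\frac{\eta^2}4\Big)\Big(1+\frac{2h}\eta\Big)\le8q(1+u)(1+4u)\le8q(1+3u)^2=h^2.
\]
So~\eqref{E:criterion} holds and Theorem~\ref{T:lower} applies.
\end{proof}

When $\mu=0$, the obstacle described at the start of this section disappears. The function $\UT$ can then be made a zero-chain, and the resulting bound is attained by a member of the family~\eqref{E:method}.

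\begin{theorem}\label{T:exact}
Let $L,R>0$, $N\ge1$ and $d\ge2N+1$. Define $B_0:=0$ and
\begin{equation}\label{D:theta}
\begin{aligned}
    &\vartheta_k:=\frac{3+\sqrt{1+4B_k}}2,\qquad B_{k+1}:=\frac{\vartheta_k^3}{\vartheta_k-1},\qquad k=0,\dots,N-1,\\
    &\vartheta_N:=1+\sqrt{B_N/2}.
\end{aligned}
\end{equation}
Then $\vartheta_N=\sqrt2\,N+O(\log(N+1))$, and
\[
    \risk{\cls{N}{0}{d}}{N}=\risk{\cls{H}{0}{d}}{N}=\frac{LR^2}{2\vartheta_N^2}.
\]
\end{theorem}

The proof is given in Appendix~\ref{A:exact}. For comparison, the minimax risk of convex quadratics in high dimension is $LR^2/(2(2N+1)^2)$~\cite{nem92}. For $N=1$ we have $\vartheta_N=3$, and the two risks coincide. They separate at $N=2$, where $\vartheta_N\approx4.52$.

\section{Conclusion}

Replacing the ellipsoidal norm of a quadratic by an arbitrary norm produces a class with an oracle complexity of its own. By Corollary~\ref{C:main}, the number of calls needed to guarantee an error of at most $\varepsilon$ in all dimensions is
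\[
    (1+o(1))\sqrt{\frac{L}{2\mu}}\,\ln\frac R\varepsilon
\]
as $\mu/L$ and $\varepsilon/R$ tend to zero, for every class between the squared norms and the subhomogeneous functions. The constant $1/\sqrt2$ is the geometric mean of the constants for quadratics and for general functions. For $\mu=0$, Theorem~\ref{T:exact} gives the exact minimax risk.

For $\mu>0$ we have not found the exact rate. Our bounds on it differ by $O(q^{5/6})$, and we do not know whether $\rho$ is optimal for a fixed $q$, on either class. The lower bound for $\mu>0$ also uses determinism, because the shape of the norm depends on the queries.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{L:step}}\label{A:step}

Replacing $x_i$ by $(x_i-z)/r$, $x$ by $(x-z)/r$ and $g_i$ by $g_i/r$, we may assume that $z=0$ and $r=1$. From~\eqref{D:params} we have
\[
    \frac{2\nu^2}{\sigma}=8q\Big(1+\frac{\eta^2}{4(1+\eta)}\Big),\qquad \nu\le2q,\qquad m=\eta(2+\eta)\sigma,\qquad \sigma(\sigma+m)=q^2.
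\]
Together with~\eqref{E:criterion} and $(2+\eta)(1-\eta/4)\ge2$, these relations give
\begin{equation}\label{E:consequences}
    \sigma h^2\ge2\nu^2\Big(1+\frac{2h}\eta\Big),\qquad
    \frac{2\nu}h\le\frac h2,\qquad
    m(1-h)\ge2\eta\sigma>\sigma h.
\end{equation}

\subsection{The form of the answer}

We look for an answer of the form
\[
    g=qx+\bar s+\xi\sqrt h\,e,\qquad \bar s\in E,\ \xi\in\real,
\]
and write $\bar p:=(1-q)x-\bar s$. For the earlier data, put $\bar p_i:=x_i-g_i$ and $\bar s_i:=g_i-qx_i$. With the new center $z^+:=-\sqrt h\,e$, the vectors in Definition~\ref{D:adm} are
\begin{align*}
    x_i-g_i-z^+&=\bar p_i+\sqrt h\,e, & g_j-q(x_j-z^+)&=\bar s_j-q\sqrt h\,e,\\
    x-g-z^+&=\bar p+(1-\xi)\sqrt h\,e, & g-q(x-z^+)&=\bar s+(\xi-q)\sqrt h\,e.
\end{align*}
Introduce the following vectors of $E\times\real$:
\[
    P_i:=(\bar p_i,1),\qquad S_j:=(\bar s_j,-\nu),\qquad P:=(\bar p,1-2\xi),\qquad S:=(\bar s,h\xi-\nu).
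\]
Then $M_{ij}=\ip{P_i}{S_j}$. Also set
\[
    b:=2\nu-qh\in(0,2\nu),\qquad \alpha:=1-\frac{b\xi}{\sigma h}.
\]
Let $\bullet$ index the new pair $(x,g)$, and let $M^+$ denote the numbers of Definition~\ref{D:adm} for $(z^+,\sqrt{1-h})$. Using $\nu-q=\sigma$, we obtain
\begin{equation}\label{E:Mplus}
\begin{aligned}
    M^+_{ij}&=\ip{\bar p_i}{\bar s_j}-qh-\nu(1-h)&&=M_{ij}+\sigma h,\\
    M^+_{i\bullet}&=\ip{\bar p_i}{\bar s}+(\xi-q)h-\nu(1-h)&&=\ip{P_i}{S}+\sigma h,\\
    M^+_{\bullet j}&=\ip{\bar p}{\bar s_j}-q(1-\xi)h-\nu(1-h)&&=\ip{P}{S_j}+\sigma h\alpha,\\
    M^+_{\bullet\bullet}&=\ip{\bar p}{\bar s}+(1-\xi)(\xi-q)h-\nu(1-h)&&=\ip PS+\sigma h\alpha+h\xi^2.
\end{aligned}
\end{equation}

We will need the scalar inequality
\begin{equation}\label{E:scalar}
    m(1-2\xi)^2+\sigma h\alpha^2\ge m(1-h),\qquad\xi\in\real.
\end{equation}
To prove it, note that $b(1-2\xi)-2\sigma h\alpha=b-2\sigma h$. By the Cauchy--Schwarz inequality, the left-hand side of~\eqref{E:scalar} is at least $m(b-2\sigma h)^2/(b^2+4\sigma hm)$. Since $b-2\sigma=q(2-h)$ and $\sigma(\sigma+m)=q^2$,
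\[
    (b-2\sigma h)^2-(1-h)(b^2+4\sigma hm)=h\big[(b-2\sigma)^2-4(1-h)\sigma(\sigma+m)\big]=q^2h^3\ge0,
\]
and~\eqref{E:scalar} follows.

\subsection{The choice of $\bar s$ and $\xi$}

Let $K\subset E\times\real$ be the convex hull of $\pm(0,\sqrt m)$ and the points $\pm S_j/\sqrt{M_{jj}}$, $j\in I$. Its support function $G(Y):=\max_{T\in K}\ip YT$ is a seminorm, and admissibility implies that
\begin{equation}\label{E:Gold}
    G(P_i)\le\sqrt{M_{ii}},\qquad i\in I.
\end{equation}
For $t\ge0$, let $P=(\bar p,\tau)$ be the unique minimizer over $E\times\real$ of
\[
    tG(\bar p,\tau)+Q(\bar p,\tau),\qquad
    Q(\bar p,\tau):=\frac12\|\bar p-(1-q)x\|^2+\frac h4(1-\tau)^2+\nu\tau.
\]
This determines $\bar s=(1-q)x-\bar p$ and $\xi=(1-\tau)/2$, and with these values $S=-\nabla Q(P)$. Write $\gamma:=G(P)$. The optimality condition $S\in t\,\partial G(P)$ gives
\begin{equation}\label{E:opt}
    S\in tK,\qquad\ip PS=t\gamma.
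\end{equation}
Since $\gamma\ge\sqrt m\,|1-2\xi|$, inequality~\eqref{E:scalar} shows that, for every $t\ge0$,
\begin{equation}\label{E:floor}
    \gamma^2+\sigma h\alpha^2\ge m(1-h).
\end{equation}

The minimizer $P$ is continuous in $t$, because $Q$ is strongly convex and $G$ is Lipschitz. It stays bounded, because $Q(P)\le Q(0)$. The function $t\mapsto t^2+\sigma h-\gamma^2-\sigma h\alpha^2$ is therefore continuous and tends to $+\infty$. At $t=0$ it is negative, by~\eqref{E:floor} and~\eqref{E:consequences}. We fix a value of $t$ at which it vanishes, so that
\begin{equation}\label{E:balance}
    D:=t^2+\sigma h=\gamma^2+\sigma h\alpha^2.
\end{equation}

\subsection{Verification of admissibility}

By~\eqref{E:Mplus}, \eqref{E:Gold}, \eqref{E:opt} and the Cauchy--Schwarz inequality in $\real^2$,
\begin{align*}
    |M^+_{ij}|&\le\sqrt{M_{ii}M_{jj}}+\sigma h\le\sqrt{M^+_{ii}M^+_{jj}},\\
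    |M^+_{i\bullet}|&\le t\sqrt{M_{ii}}+\sigma h\le\sqrt{M^+_{ii}D},\\
    |M^+_{\bullet j}|&\le\gamma\sqrt{M_{jj}}+\sigma h|\alpha|\le\sqrt{M^+_{jj}D}.
\end{align*}
Moreover, $M^+_{ii}\ge m$, and $D\ge m(1-h)$ by~\eqref{E:floor}. It therefore suffices to prove that $M^+_{\bullet\bullet}\ge D$.

We first bound $t+\gamma$ from below. Put $\zeta:=h\xi/\nu-1$, so that the last coordinate of $S$ is $\nu\zeta$. Since $M_{jj}\ge m$ and $m\le\nu$, the last coordinate of every point of $K$ has absolute value at most $\nu/\sqrt m$. Thus~\eqref{E:opt} gives $t\ge\sqrt m\,|\zeta|$. By~\eqref{E:consequences}, $2|\xi|\le\frac h2(1+|\zeta|)$, and hence
\[
    t+\gamma\ge\sqrt m\,\big(|\zeta|+1-2|\xi|\big)\ge\sqrt m\,\Big(1-\frac h2\Big)(1+|\zeta|)>0.
\]
Next, $1+\alpha=2-\frac{b\nu}{\sigma h^2}(1+\zeta)$, where $0<b\nu/(\sigma h^2)\le1$ by~\eqref{E:consequences}. So $|1+\alpha|\le2(1+|\zeta|)$, and
\[
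    \Theta:=\frac{\sigma h(1+\alpha)^2}{(t+\gamma)^2}\le\frac{4\sigma h}{m(1-h)}\le\frac{2h}\eta.
\]

Finally, \eqref{E:balance} gives $(t-\gamma)(t+\gamma)=\sigma h(\alpha^2-1)$, so that $(t-\gamma)^2=\sigma h(1-\alpha)^2\Theta$. Writing $D$ as the average of its two expressions in~\eqref{E:balance}, we obtain
\begin{align*}
    M^+_{\bullet\bullet}-D
    &=t\gamma+\sigma h\alpha+h\xi^2-\tfrac12\big(t^2+\sigma h+\gamma^2+\sigma h\alpha^2\big)\\
    &=h\xi^2-\tfrac12\sigma h(1-\alpha)^2(1+\Theta)\\
    &=h\xi^2\Big(1-\frac{b^2(1+\Theta)}{2\sigma h^2}\Big).
\end{align*}
This is nonnegative by $b<2\nu$, $\Theta\le2h/\eta$ and the first inequality in~\eqref{E:consequences}.\qed

\section{Proof of Theorem~\ref{T:exact}}\label{A:exact}

Here $q=0$. By~\eqref{D:theta}, we have $\vartheta_k\ge2$ for all $k$, and
\[
    B_k=(\vartheta_k-1)(\vartheta_k-2)\quad\text{for }k<N,\qquad B_N=2(\vartheta_N-1)^2.
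\]
For $k+1<N$ the recursion can be written as
\[
    \Big(\vartheta_{k+1}-\frac32\Big)^2=\Big(\vartheta_k+\frac12\Big)^2+1+\frac1{\vartheta_k-1},
\]
so $0\le\vartheta_{k+1}-\vartheta_k-2\le1/\vartheta_k$. It follows that $\vartheta_{N-1}=2N+O(\log(N+1))$. Since $\sqrt{B_N}=\vartheta_{N-1}+O(1)$, this proves the estimate of $\vartheta_N$. Below we write $t_k:=1-1/\vartheta_k$.

\subsection{The upper bound}

Run~\eqref{E:method} for $N$ iterations with $\beta_k=\vartheta_k-2$, so that $a_k=1$ and $\ell_k=\vartheta_k$, and return
\[
    x_N:=\frac1{\vartheta_N}z_N+t_Ny_{N-1}.
\]
For $k<N$, put $\Lambda_k:=\vartheta_k^2(\vartheta_k-2)/(\vartheta_k-1)\in[0,\vartheta_k^2]$. Then
\[
    \Lambda_kt_k=\ell_k\beta_k,\qquad\Lambda_kt_k^2=B_k,\qquad2\vartheta_k^2-\Lambda_k=B_{k+1}.
\]
Let $f$ be subhomogeneous at $x_*$. We use~\eqref{E:energy}, then~\eqref{E:key} with $t=t_k$, and then $c_k\ge2\psi_k$, to get
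\begin{align*}
    \|Z_{k+1}\|^2-\|Z_k\|^2
    &=\Lambda_kt_k\ip{p_{k-1}}{s_k}-\vartheta_k^2c_k\\
    &\le B_k\psi_{k-1}-\Lambda_k\psi_k-(\vartheta_k^2-\Lambda_k)c_k
    \le B_k\psi_{k-1}-B_{k+1}\psi_k.
\end{align*}
Summing over $k$ yields $\|Z_N\|^2+B_N\psi_{N-1}\le R^2$.

Now $B_N=2\vartheta_N^2t_N^2$, and the definition of $x_N$ gives $Z_N+\vartheta_Nt_Np_{N-1}=\vartheta_N(p_N+s_N)$. Using $\|Z_N-\vartheta_Ns_N\|^2\ge0$ and~\eqref{E:key} once more,
\begin{align*}
    R^2&\ge2\vartheta_N\ip{Z_N}{s_N}-\vartheta_N^2\|s_N\|^2+2\vartheta_N^2\big(t_N\ip{p_{N-1}}{s_N}-c_N+\psi_N\big)\\
    &=\vartheta_N^2\|s_N\|^2+2\vartheta_N^2\psi_N=2\vartheta_N^2\big(f(x_N)-f^*\big).
\end{align*}

\subsection{The lower bound}

Let $e_0,\dots,e_N$ be orthonormal. We arrange the data as in~\cite[Appendix~A]{dt},
\[
    x_k:=-\sum_{j<k}\delta_je_j,\qquad g_k:=\gamma_ke_k\quad(0\le k\le N),\qquad x_*:=-\sum_{j=0}^N\delta_je_j,
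\]
with the coefficients
\[
    \tau_k:=t_k\tau_{k-1}\quad(1\le k\le N),\qquad\gamma_k:=\frac{\tau_k}{\sqrt{\vartheta_k-1}},\qquad\delta_k:=\vartheta_k\gamma_k,
\]
where $\tau_0>0$ is chosen so that $\|x_*\|=R$. Then $c_k=\gamma_k(\delta_k-\gamma_k)=\tau_k^2$. For $j<i$ we have $\ip{p_i}{s_j}=0$, and for $j>i$ we have
\[
    0<\ip{p_i}{s_j}=\gamma_j\delta_j=\tau_{j-1}\tau_j\le\tau_i\tau_j.
\]
By Theorem~\ref{T:ext}, $\nabla\UT(x_N)=\gamma_Ne_N$ and $\UT(x_N)=\frac12\gamma_N\delta_N$.

To compute this value, note that $B_{k+1}\tau_k^2-B_k\tau_{k-1}^2=2\delta_k^2$ for $k<N$, the second term being absent when $k=0$. Hence $\sum_{k<N}\delta_k^2=\frac12B_N\tau_{N-1}^2=\vartheta_N^2\tau_N^2$, and
\[
    R^2=\vartheta_N^2(\tau_N^2+\gamma_N^2)=\vartheta_N^2\gamma_N\delta_N.
\]
By convexity, it follows that
\begin{equation}\label{E:halfspace}
    \UT(x)\ge\UT(x_N)=\frac{R^2}{2\vartheta_N^2}\qquad\text{whenever }\ip{x}{e_N}\ge0.
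\end{equation}

We next check the zero-chain property: if $x$ is orthogonal to $e_k,\dots,e_N$, then $\nabla\UT(x)\in\mathrm{span}\{e_0,\dots,e_k\}$. Write $u^j:=\ip u{e_j}$ and $\lambda_j:=\gamma_j/\tau_j$, so that $\Gamma(p)=\max_j\lambda_j|p^j|$. By~\eqref{E:gradU}, $\nabla\UT(x)=s$, where $s\in\Gamma(p)\,\partial\Gamma(p)$ and $p^j+s^j=\delta_j$ for $j\ge k$. Since $|p^k|\le\Gamma(p)/\lambda_k$ and $|s^k|\le\Gamma(p)\lambda_k$,
\[
    \delta_k\le\Gamma(p)\Big(\lambda_k+\frac1{\lambda_k}\Big)=\Gamma(p)\frac{\delta_k}{\tau_k},
\]
so $\Gamma(p)\ge\tau_k$. Suppose that $s^j\ne0$ for some $j>k$. Then $p^j$ has the same sign as $s^j$, and $\lambda_j|p^j|=\Gamma(p)$. This gives $\Gamma(p)<\lambda_j\delta_j=\tau_{j-1}\le\tau_k$, a contradiction.

The standard resisting oracle~\cite{ny} completes the proof. Start a method in $\mathcal A_N$ at the origin. After its $(k+1)$-st query, for $k=0,\dots,N-1$, choose $e_k$ orthogonal to all queries so far and to $e_0,\dots,e_{k-1}$. By the zero-chain property, the value and the gradient of $\UT$ at this query do not depend on the vectors chosen later. At the end, since $d\ge2N+1$, we can choose $e_N$ orthogonal to the $N$ queries and to $e_0,\dots,e_{N-1}$, and with a nonnegative inner product with the output. The lower bound now follows from~\eqref{E:halfspace}.\qed

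\section{Proof of Proposition~\ref{P:local}}\label{A:local}

Let $R:=\|x_0-x_*\|$ and $\ell_{-1}:=0$. The bracket in~\eqref{E:key} vanishes for $t=1$. Together with~\eqref{E:energy}, $\psi_k\le c_k$ and $\ell_{k-1}\le\ell_k$, this gives
\[
    \frac{\|Z_{k+1}\|^2-\|Z_k\|^2}{\ell_k}
    \le\ell_{k-1}(\psi_{k-1}+c_k-\psi_k)-\ell_kc_k
    \le\ell_{k-1}\psi_{k-1}-\ell_k\psi_k.
\]
The sequence $\|Z_{k+1}\|^2/\ell_k+\ell_k\psi_k$ is thus nonincreasing, and its first term is at most $R^2/\ell_0\le R^2/2$. Hence
\begin{equation}\label{E:global}
    \|Z_{k+1}\|^2\le\tfrac12\ell_kR^2.
\end{equation}
Since $q\ell_{N-1}\le a_N$ and $a_N\ge\frac12\rho^{-N}$, the first claim follows.

Now suppose that the limits~\eqref{E:semi} exist. The quotients in~\eqref{E:semi} are uniformly Lipschitz in $v$ on the unit ball, so they converge uniformly there. We can therefore write $F=F_0+F_1$, where $F_0$ is positively homogeneous of degree two and $|F_1(w)|\le\epsilon(\|w\|)\|w\|^2$ for a nondecreasing function $\epsilon$ that tends to zero at the origin. The bracket in~\eqref{E:key} is then at most $2\epsilon(\|w\|/t)\|w\|^2$. With $V_k$ and $t_k=\ell_{k-1}/\ell_k$ as in the proof of Theorem~\ref{T:upper}, identity~\eqref{E:potential} yields
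\[
    V_{k+1}\le V_k+2\epsilon(\|w_k\|/t_k)\,\ell_k^2\|w_k\|^2,\qquad w_k:=t_kp_{k-1}+s_k,\quad k\ge1.
\]

Put $\Sigma_k:=\sum_{j\le k}\|Z_j\|$. From~\eqref{E:linear} we get $\ell_kp_k=\ell_{k-1}p_{k-1}+Z_k+Z_{k+1}$, so $\ell_{k-1}\|p_{k-1}\|\le2\Sigma_k$. Since $c_k\ge0$, we also have $\ell_k\|s_k\|\le\ell_k\|p_k+s_k\|\le4\Sigma_k$. Thus $\ell_k\|w_k\|\le6\Sigma_k$. By~\eqref{E:global}, $\|w_k\|/t_k\le6(k+1)R/\sqrt{\ell_{k-1}}$, which tends to zero because $\ell_k$ grows geometrically. We conclude that
\[
    V_{k+1}\le V_k+\epsilon_k\Big(\sum_{j\le k}\sqrt{V_j}\Big)^2,\qquad\text{where }\epsilon_k\to0.
\]

Fix $\lambda>1$. Choose $k_0\ge1$ such that $\epsilon_k\le(\lambda^2-1)(1-1/\lambda)^2$ for $k\ge k_0$, and then $C$ such that $\sqrt{V_j}\le C\lambda^j$ for $j\le k_0$. By induction, the last display extends this bound to all $j$. Hence $\|z_N-x_*\|\le\sqrt{V_N}/a_N\le2C(\lambda\rho)^N$, and letting $\lambda\to1$ proves the second claim.\qed

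\end{document}
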